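# Efficient change point estimation for a stochastic heat equation at every jump height

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic heat equation on $(0,1)$, whose diffusivity jumps by $\eta$ at an unknown point $\tau$, is observed through local measurements at resolution $\delta$. With both diffusivities and $\tau$ unknown, we find the limit laws of the maximum likelihood estimator and the posterior mean. The result covers the whole range $|\eta|\gg\delta^{3/2}$ in which $\tau$ can be estimated. For $|\eta|\ll\delta$ the limit is the Brownian change point experiment. For $|\eta|\gg\delta$, including fixed jumps, the model is locally asymptotically normal at the scale $\delta^2/|\eta|$. A third experiment appears at $|\eta|\asymp\delta$. The posterior mean minimises the locally averaged quadratic risk asymptotically in all three regimes, and attains the exact local minimax constant in the first two. The proofs rest on a factorisation of the difference of two covariance forms in terms of heat fluxes.

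## 1 Introduction

Where two materials meet in a conducting medium, the diffusivity is discontinuous. If the medium is driven by noise, the temperature fluctuations reveal the position of the interface. A measuring device, however, sees only local averages at some resolution $\delta$. This observation model was proposed by Altmeyer and Reiß [1]. Altmeyer, Tiepner and Wahl [2] showed that $\delta^{-1}$ such averages determine a constant diffusivity at the optimal rate $\delta^{3/2}$.

The change point problem for this model is due to Reiß, Strauch and Trottner [8]. When the jump height $\eta$ stays away from zero, their estimator has errors $O_{\mathbb P}(\delta^{3/2})$ for the diffusivities and $O_{\mathbb P}(\delta)$ for the change point [8, Theorem 3.2]. For known diffusivities and $\delta^{3/2}\ll\eta\ll\delta$, they prove convergence to the minimiser of a Brownian motion with drift [8, Theorem 3.13]. They leave the limit theory for unknown diffusivities open, and their grid-valued estimator admits no comparable limit theorem for $\eta\gtrsim\delta$. Tiepner and Trottner [10] treat interfaces in higher dimensions. They obtain rates for grid-based set estimators, and a central limit theorem for the diffusivities when the interface lies on the grid. Neither paper gives an efficiency bound for the change point.

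We determine the limit experiments of the model of [8], with the same data and all three parameters unknown. The main results, Theorems 3.5 and 3.7, give joint limit laws and optimal risk constants in the following regimes.

| Jump height | Error in $\tau$ | Limiting log-likelihood in $\tau$ |
|---|---|---|
| $\delta^{3/2}\ll\lvert\eta\rvert\ll\delta$ | $\delta^3/\eta^2$ | Brownian motion with drift |
| $\lvert\eta\rvert\asymp\delta$ | $\delta$ | integrated Gaussian process with drift |
| $\lvert\eta\rvert\gg\delta$ | $\delta^2/\lvert\eta\rvert$ | random parabola |

The estimators need no knowledge of the regime. For a fixed jump, the bound $O_{\mathbb P}(\delta)$ becomes a central limit theorem at rate $\delta^2$ with the smallest possible variance. For small jumps, the diffusivities no longer have to be known, and the limit law is strictly more concentrated than that of [8].

We use the likelihood ratio method of Ibragimov and Has'minskii [5]. The symmetric Hilbert–Schmidt comparison of Gaussian laws in Section 3.1 follows Pasemann and Reiß [7, Proposition 2.3], who combine it with a perturbation formula to obtain lower bounds. A transition between regular and change point behaviour was established for smoothed Poisson intensities by Amiri and Dachian [3], without the critical case. The new ingredients here are uniform flux estimates on the observed part of the noise space, a matching lower bound for the distance between laws, and the exact asymptotics of the resulting traces.

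Section 2 sets up the model. Section 3 defines the estimators and contains the theorems with the main steps of their proofs. Section 4 compares them with [8] and states their limitations. Appendix A collects the analytical results, and Appendices B and C contain the remaining proofs.

## 2 Background

Let $W$ be a cylindrical Brownian motion on $L^2(0,1)$ and fix $T>0$. We consider the mild solution of
$$
dX(t)=\partial_x(\vartheta\,\partial_xX(t))\,dt+dW(t),\qquad X(0)=0,\qquad \vartheta=\vartheta_-\mathbf 1_{(0,\tau)}+\vartheta_+\mathbf 1_{[\tau,1)},
$$
on $[0,T]$, with Dirichlet boundary conditions. The parameter is
$$
\chi=(\vartheta_-,\vartheta_+,\tau)\in\mathcal X:=[\underline\vartheta,\overline\vartheta]^2\times[\kappa,1-\kappa],
$$
where $0<\underline\vartheta<\overline\vartheta$ and $0<\kappa<1/2$. It may depend on $\delta$. We put $\eta=\vartheta_+-\vartheta_-$.

### 2.1 Observation scheme

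Let $K\in C^\infty(\mathbb R)$ be any function supported in $[-1/2,1/2]$ with $\|K\|=1$. For $n=\delta^{-1}\in\mathbb N$, put $K_{\delta,i}(x)=\delta^{-1/2}K(x/\delta-i+1/2)$. The data are
$$
\langle X(t),K_{\delta,i}\rangle,\quad\langle X(t),K_{\delta,i}''\rangle,\qquad 0\le t\le T,\quad 1\le i\le n,
$$
and $\mathbb P_\chi$ denotes their law.

Throughout, $\delta$ is sufficiently small. Constants $c,C>0$ depend only on $K,T,\underline\vartheta,\overline\vartheta,\kappa$, unless indicated otherwise. Unmarked norms are $L^2$ or operator norms.

### 2.2 General setting

The field $\delta^{-1/2}X(\delta^2t,\delta x)$ solves the same equation on
$$
Q=(0,N)\times(0,n),\qquad N=Tn^2,
$$
with the jump at $s=n\tau$. We use these coordinates and keep the symbols $X$ and $\vartheta$. The cells are $\Lambda_i=(i-1,i)$ and the kernels are $K_i=K(\cdot-i+1/2)$. Let $V=\operatorname{span}\{K_i,K_i'':1\le i\le n\}$ and $\mathcal V=L^2(0,N;V)$.

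The operator $A=-\partial_x\vartheta\partial_x$ is positive and self-adjoint on $\{z\in H_0^1(0,n):\vartheta z'\in H^1(0,n)\}$. We call $\vartheta z'$ the *flux* of $z$. It is continuous across the jump. Put
$$
S(t)=e^{-tA},\qquad Gf(t)=\int_0^tS(t-r)f(r)\,dr .
$$
Plancherel's theorem in time gives $\|AG\|\le1$ on $L^2(Q)$.

The data are equivalent to the centred Gaussian variables $X(f)=\int_0^N\langle X(N-t),f(t)\rangle\,dt$ for $f\in\mathcal V$. By the Itô isometry,
$$
\operatorname{Cov}(X(f),X(g))=\langle Gf,Gg\rangle. \tag{2.1}
$$
Let $H$ be the closure of $G\mathcal V$ in $L^2(Q)$, with orthogonal projection $P$. Extending functions by zero, we define two flux operators:
$$
Eu=\vartheta\partial_xPu,\qquad Fu(t)=\vartheta\partial_xG^*Pu(t)=\int_0^\infty\vartheta\partial_xS(r)(Pu)(t+r)\,dr. \tag{2.2}
$$
Their traces at a point are $E(x)u=(Eu)(\cdot,x)$ and $F(x)u=(Fu)(\cdot,x)$, with values in $L^2(0,N)$. For a bounded function $h$ of $x$, let
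$$
\|h\|_\square^2=\sum_i\|h\|_{L^1(\Lambda_i)}^2 .
$$

**2.1 Proposition.** *Let $1\le s\le n-1$ and $u\in L^2(Q)$.*

*(i) The operators $E(x)$ are well defined by continuous extension from $G\mathcal V$, and*
$$\sum_i\sup_{x\in\overline\Lambda_i}\|E(x)u\|^2\le C\|u\|^2.$$

*(ii) For $p\in\overline Q$ we have $Fu(p)=\langle u,\varphi(p)\rangle$ with $\|\varphi(p)\|\le C$. Moreover,*
$$\sup_x\|(\vartheta\partial_xG^*u)(\cdot,x)\|\le CN^{1/4}\|u\|.$$

*(iii) Let $\Phi$ be an operator on $L^2(Q)$. If $|\Phi u(p)|\le c_0\|u\|$ for all $p,u$, then $\|E^*h\Phi\|_{\rm HS}\le Cc_0\sqrt N\|h\|_\square$. If $\|\Phi u(\cdot,x)\|\le c_0\|u\|$ for all $x,u$, then $\|E^*h\Phi\|\le Cc_0\|h\|_\square$.*

*Proof.* See Appendix A. ∎

### 2.3 Motivation: A blurred jump in white noise

Suppose that a step of height $\eta$ is smoothed over a length $\delta$ and observed in white noise of level $\delta^{3/2}$. Moving the step by $t$ produces a Kullback–Leibler divergence of order $\eta^2\delta^{-3}\min(|t|,t^2/\delta)$. This is of order one when $|t|$ is of order
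$$
r_\delta:=\max\big(\delta^3/\eta^2,\ \delta^2/|\eta|\big).
$$
The analogy is not used in the proofs, but it predicts both the rate and the transition at $|\eta|\asymp\delta$.

## 3 Likelihood estimators and their convergence analysis

Objects belonging to $\chi^j=(\vartheta^j_-,\vartheta^j_+,\tau^j)$ carry the index $j$. For $j=1,2$, set
$$
M_j[h]=E_0^*hF_j+F_0^*hE_j,\qquad M_j(x)=E_0(x)^*F_j(x)+F_0(x)^*E_j(x),
$$
so that $M_j[h]=\int h(x)M_j(x)\,dx$. We measure the distance between parameters by
$$d(\chi^0,\chi^1)=\sqrt N\,\|\vartheta^0-\vartheta^1\|_\square .$$

### 3.1 Definition of the estimators

We work with the exact likelihood, which the next result describes.

**3.1 Proposition.** *Let $\tau^0,\tau^1\in[\delta,1-\delta]$, $d=d(\chi^0,\chi^1)$, $h=1/\vartheta^1-1/\vartheta^0$ and $M=M_1[h]$. The map $G_0f\mapsto G_1f$ extends to an isomorphism $J:H_0\to H_1$, and*
$$
M=(J^*-J^{-1})P_1,\qquad\|M\|_{\rm HS}\le Cd,\qquad\|M\|+\|JP_0-P_0\|\le CN^{-1/4}d. \tag{3.1}
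$$
*The two laws are equivalent. If $p_0,p_1$ are their densities and $m_l$ the singular values of $M$, then*
$$
\int\sqrt{p_0p_1}=\prod_l(1+m_l^2/4)^{-1/4},\qquad\int|p_0^{1/8}-p_1^{1/8}|^8\le Cd^8. \tag{3.2}
$$

*Proof.* Let $u=G_0f$ with $f\in\mathcal V$, and let $z=G_1^*y$ with $y\in L^2(Q)$. Since $u(0)=z(N)=0$,
$$
\langle G_1f,y\rangle=\langle\partial_tu,z\rangle+\langle\vartheta^0\partial_xu,\partial_xz\rangle,\qquad
\langle u,y\rangle=\langle\partial_tu,z\rangle+\langle\vartheta^1\partial_xu,\partial_xz\rangle .
$$
Subtracting and using $\vartheta^0-\vartheta^1=h\vartheta^0\vartheta^1$ gives
$$
\langle Ju-u,y\rangle=\langle hE_0u,\vartheta^1\partial_xG_1^*y\rangle. \tag{3.3}
$$
Proposition 2.1 now yields $\|Ju-u\|\le CN^{-1/4}d\|u\|$. By symmetry, $J$ is an isomorphism. For $u\in H_0$ and $y\in H_1$, identity (3.3) and its counterpart with the indices exchanged read
$$
\langle Ju-u,y\rangle=\langle hE_0u,F_1y\rangle,\qquad\langle u,y-J^{-1}y\rangle=\langle F_0u,hE_1y\rangle.
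$$
Their sum is the identity in (3.1). The bounds on $M$ follow from Proposition 2.1.

The operator $J^*J-1=MJ$ is Hilbert–Schmidt. Hence $J^*J$ has an orthonormal eigenbasis, with eigenvalues $\sigma_l^2$ say. Since $MM^*=J^*J-2+(J^*J)^{-1}$ on $H_0$, we have $m_l=|\sigma_l-\sigma_l^{-1}|$.

By (2.1), the map $G_0f\mapsto X(f)$ extends continuously from $H_0$ to $L^2(\mathbb P_{\chi^0}+\mathbb P_{\chi^1})$. The images $\xi_l$ of the basis vectors generate the data. They are independent $\mathcal N(0,1)$ under the first law and independent $\mathcal N(0,\sigma_l^2)$ under the second. This gives the product formula and, by Kakutani's theorem, equivalence. With $b_l=1-\sigma_l^{-2}$,
$$
\log\frac{p_1}{p_0}=\frac12\sum_lb_l(\xi_l^2-1)+\frac12\sum_l\big(b_l+\log(1-b_l)\big). \tag{3.4}
$$

If $d\le1$, then $c\le\sigma_l\le C$ and $\sum b_l^2\le Cd^2$. Rosenthal's inequality bounds the eighth moment of (3.4) by $Cd^8$, under either law by symmetry. Now use $|p_0^{1/8}-p_1^{1/8}|^8\le(p_0+p_1)|\log(p_1/p_0)|^8$. For $d>1$, the last integral in (3.2) is at most $2$. ∎

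By (3.2) and Kolmogorov's criterion, the likelihood has a version that is continuous on $\mathcal X$. Let $\hat\chi=(\hat\vartheta_-,\hat\vartheta_+,\hat\tau)$ be a measurable maximiser. Let $\tilde\chi=(\tilde\vartheta_-,\tilde\vartheta_+,\tilde\tau)$ be the posterior mean for the uniform prior on $\mathcal X$.

### 3.2 Simultaneous estimation for arbitrary jump height

The limit theory requires moment bounds that are uniform in $\eta$.

**3.2 Theorem.** *For every $p\ge1$ and every $\chi\in\mathcal X$ with $|\eta|\ge\delta^{3/2}$,*
$$
\mathbb E_\chi|\hat\vartheta_\pm-\vartheta_\pm|^p\le C_p\delta^{3p/2},\qquad\mathbb E_\chi|\hat\tau-\tau|^p\le C_p\,r_\delta^p .
$$
*The same bounds hold for $\tilde\chi$. If $\eta=O(\delta^{3/2})$, there is no consistent estimator of $\tau$, even for known $\vartheta_\pm$.*

#### 3.2.1 Separation of the laws

The Hilbert–Schmidt bound in (3.1) can be reversed.

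**3.3 Proposition.** *In Proposition 3.1, suppose that $\tau^0\in[\kappa,1-\kappa]$. Then $d\le C(\|M\|_{\rm HS}+e^{-cn})$.*

*Proof.* See Appendix B. ∎

Suppose that $d$ exceeds a suitable constant. Using $\log(1+x)\ge x/(1+x)$, (3.1) and $d^2\le Cn^3$, we obtain
$$
-\log\int\sqrt{p_0p_1}\ \ge\ \frac{\|M\|_{\rm HS}^2}{16+4\|M\|^2}\ \ge\ c\min(d^2,n)\ \ge\ c\,d^{2/3}. \tag{3.5}
$$

#### 3.2.2 Derivation of the moment bounds

Let $|\eta|\ge\delta^{3/2}$ and $v_\delta\asymp r_\delta$. Constants may now depend on those implicit in this relation. For $w\in\mathbb R^3$ put
$$
\chi(w)=\chi+(\delta^{3/2}w_1,\delta^{3/2}w_2,v_\delta w_3),\qquad Z_\delta(w)=d\mathbb P_{\chi(w)}/d\mathbb P_\chi .
$$

**3.4 Lemma.** *Let $\mathcal W\ni0$ be a closed box with side lengths bounded below and $\chi(\mathcal W)\subset\mathcal X$. Let $\pi$ be the probability measure on $\mathcal W$ with density proportional to $Z_\delta$. With $\mathcal W_R=\mathcal W\cap\{|w|\ge R\}$,*
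$$
\mathbb E_\chi\sup_{\mathcal W_R}Z_\delta^{1/2}+\mathbb E_\chi\Big(\int_{\mathcal W_R}(1+|w|)Z_\delta\,dw\Big)^{1/4}+\mathbb E_\chi\pi(\mathcal W_R)\le Ce^{-cR^{1/3}}.
$$

*Proof.* For an interval $I$ we have $\|\mathbf 1_I\|_\square^2\asymp\min(|I|,|I|^2)$. The choice of $v_\delta$ gives $N\eta^2\min(nv_\delta,n^2v_\delta^2)\asymp1$.

Let $d=d(\chi,\chi(w))$. The cells within distance $\kappa n$ of the boundary show that $d\ge c(|w_1|+|w_2|)$. The triangle inequality then gives $\sqrt N|\eta|\,\|\mathbf 1_I\|_\square\le Cd$ for the interval $I$ between the two jumps. Hence
$$
d(\chi,\chi(w))^2\ge c\min(|w|,|w|^2). \tag{3.6}
$$
The jump of $\chi(w)$ has size at most $(1+2|w|)|\eta|$. For $|w-w'|\le1$, this gives $d(\chi(w),\chi(w'))\le C(1+|w|)|w-w'|^{1/2}$. By (3.5) and (3.2), for such $w,w'$,
$$
\mathbb E_\chi Z_\delta(w)^{1/2}\le Ce^{-c|w|^{1/3}},\qquad
\mathbb E_\chi|Z_\delta(w)^{1/8}-Z_\delta(w')^{1/8}|^8\le C(1+|w|)^8|w-w'|^4. \tag{3.7}
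$$

Cover $\mathcal W$, with bounded overlap, by cubes $D\subset\mathcal W$ of a fixed small side length. Let $\rho=\operatorname{dist}(0,D)$. By Kolmogorov's criterion, the Hölder constant $L_D$ of order $1/10$ of $Z_\delta^{1/8}$ on $D$ satisfies $\mathbb EL_D^8\le C(1+\rho)^8$. Approximation on a grid of mesh $\varepsilon$ yields
$$
\mathbb E\sup_DZ_\delta^{1/2}\le C\varepsilon^{-3}e^{-c\rho^{1/3}}+C(1+\rho)^4\varepsilon^{2/5}.
$$
Take $\varepsilon^4=e^{-c\rho^{1/3}}$ and sum over the cubes. Since the fourth root is subadditive, this bounds the first two terms.

If $0\in D$, then $Z_\delta^{1/8}\ge1/2$ on the part of $D$ within distance $(2L_D)^{-10}$ of the origin. Thus $\int_{\mathcal W}Z_\delta\ge c(1+L_D)^{-30}$ and $\mathbb E(\int_{\mathcal W}Z_\delta)^{-1/4}\le C$. The bound for the third term follows from $\pi(\mathcal W_R)\le\pi(\mathcal W_R)^{1/8}$ and the Cauchy–Schwarz inequality. ∎

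*Proof of Theorem 3.2.* Take $v_\delta=r_\delta$ and $\chi(\mathcal W)=\mathcal X$, and write $\hat\chi=\chi(\hat w)$ and $\tilde\chi=\chi(\tilde w)$. If $|\hat w|\ge R$, then $\sup_{\mathcal W_R}Z_\delta\ge1$. Also, $|\tilde w|^p\le\int|w|^p\,d\pi$. Lemma 3.4 gives both moment bounds.

If $\eta=O(\delta^{3/2})$, two parameters differing only in $\tau$ have $d^2\le Nn\eta^2=O(1)$. By (3.1) and (3.2), their Hellinger affinity stays away from zero, which rules out consistency. ∎

### 3.3 Joint limit theorem

The limits are expressed through the same observation scheme on the whole line. Let $a$ be a positive step function on $\mathbb R$ with at most one jump, and let $A_a=-\partial_xa\partial_x$. Let $V_\infty$ be the closed complex span of $K_i,K_i''$, $i\in\mathbb Z$. For $\omega\ne0$, the space
$$
H_a(\omega)=(\mathrm i\omega+A_a)^{-1}V_\infty
$$
is closed in $L^2(\mathbb R)$, and the functionals
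$$
z\mapsto(az')(x),\qquad z\mapsto\big(a\,\partial_x(A_a-\mathrm i\omega)^{-1}z\big)(x)
$$
are continuous on it (Appendix A). Let $e_x(\omega),f_x(\omega)\in H_a(\omega)$ represent them. With $(e\otimes f)z=\langle z,f\rangle e$, define $m_x=e_x\otimes f_x+f_x\otimes e_x$ and
$$
\Gamma_a(x,y)=\frac1{4\pi}\int_{\mathbb R}\operatorname{tr}\big(m_x(\omega)m_y(\omega)\big)\,d\omega,\qquad
\gamma=\lim_{L\to\infty}\frac1L\int_0^L\!\!\int_0^L\Gamma_1(x,y)\,dx\,dy. \tag{3.8}
$$
Here $\Gamma_1$ corresponds to $a\equiv1$, so $\gamma$ depends only on $K$. The existence of these quantities is part of Proposition 3.6. For constant $a$, rescaling $\omega$ gives $\Gamma_a=a^3\Gamma_1$.

From now on, suppose that $|\eta|/\delta^{3/2}\to\infty$ and that $\chi$ converges to an interior point $(\vartheta_-^*,\vartheta_+^*,\tau^*)$ of $\mathcal X$. If $\eta\to0$, we write $\vartheta^*=\vartheta_\pm^*$. We say that $\tau$ has *phase* $x_0$ if $\tau/\delta-k_\delta\to x_0$ for some integers $k_\delta$. Each of the following regimes specifies a scale $v_\delta$ and a covariance function $\mathcal C$.

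**(W) Weak jump.** Here $|\eta|/\delta\to0$, $v_\delta=\delta^3/\eta^2$ and
$$\mathcal C(t,t')=\frac{T\gamma}{\vartheta^*}\min(|t|,|t'|)\,\mathbf 1_{\{tt'>0\}}.$$

**(C) Critical jump.** Here $|\eta|/\delta\to\beta\in(0,\infty)$, the phase is $x_0$, $v_\delta=\delta$ and
$$\mathcal C(t,t')=\frac{T\beta^2}{\vartheta^*}\int_0^t\!\!\int_0^{t'}\Gamma_1(x_0+x,x_0+y)\,dy\,dx.$$

**(S) Strong jump.** Here $|\eta|/\delta\to\infty$, the phase is $x_0$, $v_\delta=\delta^2/|\eta|$ and
$$\mathcal C(t,t')=\mathcal I\,tt',\qquad\mathcal I=\frac{T\,\Gamma_a(x_0,x_0)}{(\vartheta_-^*\vartheta_+^*)^2},\qquad a=\vartheta_-^*\mathbf 1_{(-\infty,x_0)}+\vartheta_+^*\mathbf 1_{[x_0,\infty)}.$$

Every sequence under consideration has a subsequence in one of these regimes, and all statements below also hold along subsequences. Let $Y$ be a continuous centred Gaussian process on $\mathbb R$ with covariance $\mathcal C$, and put
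$$
Z(t)=e^{Y(t)-\mathcal C(t,t)/2},\qquad\hat t=\operatorname*{arg\,max}_tZ(t),\qquad\tilde t=\frac{\int tZ(t)\,dt}{\int Z(t)\,dt}.
$$
Finally, let $\mathcal I_-=T\gamma\tau^*/\vartheta_-^*$ and $\mathcal I_+=T\gamma(1-\tau^*)/\vartheta_+^*$.

**3.5 Theorem.** *In each regime, $\hat t$ and $\tilde t$ are almost surely well defined, $\mathcal I_\pm>0$, and*
$$
\Big(\frac{\hat\vartheta_--\vartheta_-}{\delta^{3/2}},\ \frac{\hat\vartheta_+-\vartheta_+}{\delta^{3/2}},\ \frac{\hat\tau-\tau}{v_\delta}\Big)\xrightarrow{\ d\ }(\xi_-,\xi_+,\hat t\,).
$$
*The three limits are independent, and $\xi_\pm\sim\mathcal N(0,1/\mathcal I_\pm)$. The same holds for $\tilde\chi$ with $\tilde t$ in place of $\hat t$, and all moments converge. In regime (S), we have $\mathcal I>0$ for every phase and $\hat t=\tilde t\sim\mathcal N(0,1/\mathcal I)$.*

The proof uses the following asymptotics for three sequences of parameters $\chi^0,\chi^1,\chi^2\in\mathcal X$.

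**3.6 Proposition.** *The integral in (3.8) converges absolutely, $\Gamma_a$ is continuous, and the limit $\gamma$ exists. Moreover:*

*(i) Let $k_n$ be integers with $k_n\to\infty$ and $n-k_n\to\infty$. If $\vartheta^j(k_n+\cdot)\to a$ almost everywhere for $j=0,1,2$, then, locally uniformly in $x,y$,*
$$\frac1{2N}\langle M_1(k_n+x),M_2(k_n+y)\rangle_{\rm HS}\to\Gamma_a(x,y).$$

*(ii) Let $\ell\to\infty$, and let $I_1,I_2\subset(0,n)$ be intervals of length $O(\ell)$. Suppose that all three diffusivities converge to a constant $a$, uniformly on $I_1$ outside an interval of length $o(\ell)$. Then*
$$\frac1{2N}\langle M_1[\mathbf 1_{I_1}],M_2[\mathbf 1_{I_2}]\rangle_{\rm HS}=a^3\gamma\,|I_1\cap I_2|+o(\ell).$$

*(iii) If $\sqrt N\|h_j\|_\square=O(1)$ for $j=1,2$ and $N\|h_1\|_{L^1}\|h_2\|_\infty\to0$, then $\langle M_1[h_1],M_2[h_2]\rangle_{\rm HS}\to0$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.5.* **Step 1: expansion.** Fix $w$ and apply Proposition 3.1 to $\chi^0=\chi$ and $\chi^1=\chi(w)$. Call the resulting operator $M_w$, and let $B_w=(1-(J^*J)^{-1})P_0$. Then $d=O(1)$ and $M_w=B_w(JP_0)^*$. By (3.1),
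$$\|B_w\|\to0,\qquad\|B_w\|_{\rm HS}=O(1),\qquad\|B_w-M_w\|_{\rm HS}\to0.$$
Formula (3.4) becomes
$$
\log Z_\delta(w)=\tfrac12\,\mathcal Q(B_w)-\tfrac14\|M_w\|_{\rm HS}^2+o(1).
$$
Here $\mathcal Q(B)$ is the centred quadratic form of the isonormal process on $H_0$. It is linear in $B$ and has variance $2\|B\|_{\rm HS}^2$.

Any fixed linear combination of the $B_w$ has operator norm tending to zero. Lyapunov's theorem therefore applies after diagonalisation. It remains to find the limit of $\frac12\langle M_w,M_{w'}\rangle_{\rm HS}$.

**Step 2: covariances.** With the convention $\mathbf 1_{(s_0,s_1)}=-\mathbf 1_{(s_1,s_0)}$ for $s_1<s_0$,
$$
\frac1{\vartheta^1}-\frac1{\vartheta^0}=\Big(\frac1{\vartheta_-^1}-\frac1{\vartheta_-^0}\Big)\mathbf 1_{(0,s_0)}+\Big(\frac1{\vartheta_+^1}-\frac1{\vartheta_+^0}\Big)\mathbf 1_{(s_0,n)}+\Big(\frac1{\vartheta_-^1}-\frac1{\vartheta_+^1}\Big)\mathbf 1_{(s_0,s_1)} .
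$$
Since $\delta^{3/2}=o(|\eta|)$, the three coefficients are, up to factors $1+o(1)$,
$$-\delta^{3/2}w_1/(\vartheta_-^*)^2,\qquad-\delta^{3/2}w_2/(\vartheta_+^*)^2,\qquad\eta/(\vartheta_-^*\vartheta_+^*).$$
Also $s_1-s_0=nv_\delta w_3$, and each summand has $\square$-norm $O(N^{-1/2})$.

By Proposition 3.6(ii) with $\ell=n$, the first two summands contribute $\mathcal I_-w_1w_1'+\mathcal I_+w_2w_2'$. Their cross terms with the third summand vanish by (iii), because
$$N\cdot|\eta|nv_\delta\cdot\delta^{3/2}\le C\big(\delta^{1/2}+\delta^{3/2}/|\eta|\big)\to0 .$$

The third summand contributes $\mathcal C(w_3,w_3')$. In (W) this follows from (ii) with $\ell=nv_\delta\to\infty$, since $N\eta^2\ell=T$. In (C) it follows by integrating (i), since $N\eta^2\to T\beta^2$. In (S) we again integrate (i), now using $nv_\delta\to0$ and $N\eta^2(nv_\delta)^2=T$.

Thus the finite-dimensional distributions of $Z_\delta$ converge to those of
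$$
Z_\infty(w)=\exp\big(\mathcal I_-(\xi_-w_1-w_1^2/2)+\mathcal I_+(\xi_+w_2-w_2^2/2)\big)\,Z(w_3),
$$
with $\xi_-,\xi_+,Z$ independent. The limiting variance $\lim\frac12\|M_w\|_{\rm HS}^2$ is positive for $w\ne0$, by Proposition 3.3 and (3.6). Hence $\mathcal I_\pm>0$ and $\mathcal C(t,t)>0$ for $t\ne0$.

**Step 3: the estimators.** We have $\operatorname{Var}(Y(t)-Y(t'))>0$ for $t\ne t'$. In (C), this is the positivity just proved, applied with phase $x_0+t'$. A continuous Gaussian process on $\mathbb R$ with this property almost surely has at most one maximiser [6, Lemma 2.6].

By (3.7), $Z_\delta\to Z_\infty$ in law for locally uniform convergence. Fatou's lemma transfers the first two bounds of Lemma 3.4 to $Z_\infty$, so $\hat t$ and $\tilde t$ exist. Apply the continuous mapping theorem on $\{|w|\le R\}$, and let $R\to\infty$ using Lemma 3.4. This gives convergence of the maximiser and of the pair $(\int Z_\delta,\int wZ_\delta)$. Theorem 3.2 supplies uniform integrability of all powers. ∎

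### 3.4 Asymptotic efficiency

Choose $R_\delta\to\infty$ with $R_\delta\delta^{3/2}/|\eta|\to0$. In regime (S), require also $R_\delta\delta/|\eta|\to0$. Let $\mathcal X_\delta=\chi([-R_\delta,R_\delta]^3)$. The *risk* of an estimator $\bar\tau$ at $\chi'\in\mathcal X_\delta$ is $v_\delta^{-2}\mathbb E_{\chi'}(\bar\tau-\tau')^2$. With $\zeta$ the Riemann zeta function, put
$$
\mathcal R=\begin{cases}16\,\zeta(3)\,\big(\vartheta^*/(T\gamma)\big)^2&\text{in (W)},\\[2pt] \int_0^1\mathbb E[\tilde t^{\,2}]\,dx_0&\text{in (C)},\\[2pt] 1/\mathcal I&\text{in (S)}.\end{cases}
$$

**3.7 Theorem.** *(i) For any sequence of estimators, the risk averaged uniformly over $\mathcal X_\delta$ has lower limit at least $\mathcal R$. For $\tilde\tau$, it converges to $\mathcal R$.*

*(ii) In (W) and (S), the risk of $\tilde\tau$ converges to $\mathcal R$ uniformly on $\mathcal X_\delta$. Consequently,*
$$\inf_{\bar\tau}\sup_{\chi'\in\mathcal X_\delta}v_\delta^{-2}\,\mathbb E_{\chi'}(\bar\tau-\tau')^2\to\mathcal R .$$
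*In all three regimes, the analogous statement holds for $\tilde\vartheta_\pm$, with scale $\delta^{3/2}$ and constant $1/\mathcal I_\pm$.*

*(iii) In (W) and (S), the interval between the posterior $\alpha/2$ and $1-\alpha/2$ quantiles of $\tau$ has coverage probability tending to $1-\alpha$. In (C), this holds for the coverage averaged over $\mathcal X_\delta$.*

*Proof.* For $Z(t)=\exp(B(t)-|t|/2)$, with $B$ a two-sided Brownian motion, Rubin and Song [9] proved $\mathbb E\tilde t^{\,2}=16\zeta(3)$. By scaling, $\mathcal R=\mathbb E\tilde t^{\,2}$ in (W). The same equality is immediate in (S).

Any sequence $\chi(w_\delta)\in\mathcal X_\delta$ has the same limit as $\chi$, and its jump height is $\eta(1+o(1))$. It therefore stays in the same regime. In (S) the phase is unchanged. In (C) it is shifted by $w_{\delta,3}$ modulo one. Theorem 3.5 applies to every sequence with convergent phase, so a diagonal argument shows that $\mathbb E\tilde t^{\,2}$ is continuous and $1$-periodic in the phase.

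Arguing along subsequences, we see that the risk of $\tilde\tau$ at $\chi(w)$ is $\mathbb E\tilde t^{\,2}+o(1)$, uniformly on $\mathcal X_\delta$. In (C), the expectation is taken at phase $x_0+w_3$. This proves the assertions on the risk of $\tilde\tau$.

Now let $\tau^\circ$ be the posterior mean for the uniform prior on $\mathcal X_\delta$. It minimises the averaged risk among all estimators. Lemma 3.4 applies to this smaller box, so the risk of $\tau^\circ$ is bounded on $\mathcal X_\delta$. Seen from a point with $|w|_\infty\le R_\delta-\sqrt{R_\delta}$, the rescaled box exhausts $\mathbb R^3$. The proof of Theorem 3.5 then gives $\tau^\circ$ the same limiting risk as $\tilde\tau$. These points fill a proportion $1-o(1)$ of the box, so the averaged risk of $\tau^\circ$ tends to $\mathcal R$. This proves (i) and (ii), the argument for $\vartheta_\pm$ being identical.

For (iii), let $U_\delta$ be the posterior distribution function of the change point, evaluated at its true value. For either prior, Step 3 above shows that it converges in law to $U=\int_{-\infty}^0Z\big/\int Z$. If the parameter is drawn from the prior on $\mathcal X_\delta$, the corresponding $U_\delta$ is exactly uniform. Repeat the preceding argument with a bounded continuous function of $U_\delta$ in place of the loss. It shows that $U$ is uniform in (W) and (S), and that its law averaged over the phase is uniform in (C). ∎

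The last result allows a comparison of constants with [8].

**3.8 Proposition.** *For every kernel $K$, we have $\gamma>\frac12\|K'\|^2$.*

*Proof.* See Appendix C. ∎

## 4 Discussion

**Fixed jumps.** In the setting of [8, Theorem 3.2], the estimators are jointly asymptotically normal and efficient along sequences with convergent phase, with rates $\delta^{3/2}$, $\delta^{3/2}$ and $\delta^2$. The barrier $\delta$ discussed in [8] thus applies only to estimators confined to the grid. The information $\mathcal I$ is positive even if every kernel vanishes near $\tau$, because the jump reflects heat into neighbouring cells.

For fixed jumps, $\kappa$ need not be known: one may maximise or integrate over $\tau\in[\delta,1-\delta]$. Indeed, choose $\kappa$ so that the true $\tau$ lies in $[2\kappa,1-2\kappa]$. Candidates outside $[\kappa,1-\kappa]$ then have $d^2\ge c\eta^2\delta^{-3}$ and $|w|\le C\delta^{-2}$. So (3.6) and its consequences persist.

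**Small jumps.** The limit law in [8, Theorem 3.13] is that of $\hat t$ in (W), with $\frac12\|K'\|^2$ in place of $\gamma$. By Proposition 3.8, the exact likelihood strictly improves on it, although the diffusivities are now unknown. The maximiser of $B(t)-|t|/2$ has second moment $26$, a result of Terent'yev (see [4]). The posterior mean therefore reduces the variance of the limit law in [8] by the factor
$$
\frac{8\zeta(3)}{13}\Big(\frac{\|K'\|^2}{2\gamma}\Big)^2<0.74 .
$$

**The critical regime.** In (C), Propositions 3.1 and 3.3 give $\mathcal C(t,t)\asymp\min(t^2,|t|)$. The log-likelihood is thus neither Brownian nor quadratic. Here $\mathcal R$ is the exact optimum for the averaged risk. For the minimax risk we only obtain that it lies asymptotically between the mean and the maximum of $\mathbb E\tilde t^{\,2}$ over the phase.

**Perspectives.** As in [8], the initial condition is zero and the diffusivity is constant on each side of the jump. The exact likelihood is more costly to evaluate than the contrast used there, and we have not studied its numerical approximation. Unknown smooth diffusivities on both sides would be a natural next case.

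## Appendix A: Analytical results

We write $\hat u(\omega)=\int e^{-\mathrm i\omega t}u(t)\,dt$ and $\nu=1+\mathrm i\omega$.

*Proof of Proposition 2.1.* **(i)** We first construct a projection onto $V$. The functions $K_1,K_1''$ are linearly independent, since $K\ne0$ has compact support. Given $x_0\in[0,1]$, there is therefore a biorthogonal pair in $C_c^\infty((0,1)\setminus\{x_0\})$. By compactness, finitely many pairs serve for all $x_0$.

Choose a pair vanishing near $s$ modulo one, and translate it to every cell. This defines a projection $\Pi$ onto $V$. The test functions belong to $D(A)$, so
$$
\|\Pi z\|+\|\Pi Az\|\le C\|z\|,\qquad z\in D(A). \tag{A.1}
$$

Next, let $g\in V$, $y\in L^2$ and $z=(\nu+A)^{-1}(\nu g+y)$. We claim that, uniformly in $\omega$,
$$
\sum_i\sup_{\overline\Lambda_i}|\vartheta z'|^2\le C(\|g\|^2+\|y\|^2). \tag{A.2}
$$
Fix $\psi\in C_c^\infty(-1,1)$ equal to one near zero, and put
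$$
b(x)=\nu^{-1/2}\big(\sqrt{\vartheta_+}-\sqrt{\vartheta_-}\big)\,g'(s)\,\psi(x-s)\exp\big(-\sqrt{\nu/\vartheta(x)}\,|x-s|\big).
$$
At $s$, the flux of $g$ jumps by $\eta g'(s)$ and that of $b$ by $-\eta g'(s)$. Hence $g+b\in D(A)$.

Away from $s$, the function $b_1=\nu b-\vartheta b''$ contains only terms involving derivatives of $\psi$. Therefore $|b'|+|b_1|\le C|g'(s)|\mathbf 1_{(s-1,s+1)}$. We also have
$$
z=g+b+(\nu+A)^{-1}(y+\vartheta g''-b_1).
$$
On each cell, $g$ lies in a fixed two-dimensional space, where all norms are equivalent. So $g$ and $b$ satisfy the bound in (A.2). By the spectral theorem, the flux of the last term has $H^1$-norm at most $C(\|g\|+\|y\|)$. Sobolev's inequality on each cell completes the proof of (A.2).

Now let $u=Gf$ with $f\in\mathcal V$, and put $g(t)=\int_0^te^{r-t}f(r)\,dr$. Applying $\Pi$ to $f=(\partial_t+A)u$ gives
$$g(t)=\Pi u(t)+\int_0^te^{r-t}\,\Pi(A-1)u(r)\,dr.$$
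Thus
$$
(\partial_t+A)u=(\partial_t+1)g,\qquad g\in\mathcal V,\qquad\|g\|\le C\|u\|. \tag{A.3}
$$
Extend $g$ and $u$ by zero. By causality, $u$ agrees on $(0,N)$ with the function whose Fourier transform is $(\nu+A)^{-1}(\nu\hat g+\hat u)$. Plancherel's theorem, (A.2) and (A.3) prove (i) on $G\mathcal V$. Both (i) and (A.3), in the distributional sense, extend to $H$ by continuity.

**(ii)** The flux $q=\vartheta\partial_xS(r)z$ has a zero because of the boundary conditions. So $\|q\|_\infty^2\le2\|q\|\|q'\|\le C\|A^{1/2}S(r)z\|\,\|AS(r)z\|$, and hence
$$
\|\vartheta\partial_xS(r)z\|_\infty\le Cr^{-3/4}\|z\|,\qquad\|\vartheta\partial_xS(r)z\|_\infty\le Cr^{-1/4}\|z'\|, \tag{A.4}
$$
the latter for $z\in H_0^1$. In (2.2), use the first bound for $r\ge1$ and the second for $r<1$. Part (i) gives $\|\partial_xPu\|\le C\|u\|$. The Cauchy–Schwarz inequality then yields $|Fu(p)|\le C\|u\|$. The second assertion follows from Young's inequality and $\int_0^Nr^{-3/4}dr=4N^{1/4}$.

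**(iii)** Factor $h=h_1h_2$, where $h_1=|h|^{1/2}\|h\|_{L^1(\Lambda_i)}^{-1/2}$ on $\Lambda_i$, and both factors are zero where $h=0$. Then $\|h_1E\|\le C$ by (i), and $\|h_2\|=\|h\|_\square$. The two hypotheses give $\|h_2\Phi\|_{\rm HS}\le c_0\sqrt N\|h_2\|$ and $\|h_2\Phi\|\le c_0\|h_2\|$, respectively. ∎

**The whole line.** The proofs of (A.1), (A.2) and (A.4) also apply to $A_a$, where fluxes vanish at infinity. For $z\in H_a(\omega)$, (A.1) gives
$$
\|(\mathrm i\omega+A_a)z\|\le C|\nu|\,\|z\|. \tag{A.5}
$$
So $H_a(\omega)$ is closed. Estimate (A.2), with $g=\nu^{-1}(\mathrm i\omega+A_a)z$ and $y=z$, gives $\|e_x(\omega)\|\le C$. The functional defining $f_x(\omega)$ is continuous because the resolvent maps $L^2$ boundedly into $D(A_a)$.

Let $H_a$ consist of the real $u\in L^2(\mathbb R^2)$ with $\hat u(\omega)\in H_a(\omega)$ almost everywhere. Its projection $P_a$ acts frequency by frequency. Define $E_a$ and $F_a$ as in (2.2), using the integral for $F_a$. Proposition 2.1(i) and the bound on $\varphi$ hold for these operators as well.

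In either setting, let $F^\varepsilon$ be obtained by restricting the integral in (2.2) to $[\varepsilon,1/\varepsilon]$. Write $F^\varepsilon u(p)=\langle u,\varphi^\varepsilon(p)\rangle$.

**A.1 Lemma.** *For $0<\varepsilon<1$,*
$$
\|\varphi(p)-\varphi^\varepsilon(p)\|\le C\varepsilon^{1/4},\qquad\|F^\varepsilon\|+\|F^\varepsilon(x)\|\le C_\varepsilon,\qquad\|\varphi^\varepsilon(p)-\varphi^\varepsilon(p')\|\le C_\varepsilon|p-p'|^{1/2}.
$$

*Proof.* For the first bound, apply the proof of (ii) to the omitted values of $r$. The second follows from Young's inequality, (A.4) and $\|\partial_xS(r)\|\le Cr^{-1/2}$.

Let $k(r,x)\in L^2$ represent the functional $z\mapsto(\vartheta\partial_xS(r)z)(x)$. Then
$$
\varphi^\varepsilon(t,x)=P\big[\mathbf 1_{[\varepsilon,1/\varepsilon]}(\cdot-t)\,k(\cdot-t,x)\big]. \tag{A.6}
$$
For $r\in[\varepsilon,1/\varepsilon]$, the function $k$ is bounded and Lipschitz in $r$, by (A.4) and $\|AS(r)\|\le1/r$. The latter bound also gives $\|k(r,x)-k(r,x')\|\le|x-x'|^{1/2}/r$. This proves the third estimate. ∎

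To describe local limits, move the origin to $(j_n,k_n)\in\mathbb Z^2$ and extend all functions by zero. We call such a sequence a *frame with limit $a$* if the shifted domains exhaust $\mathbb R^2$ and the shifted diffusivities $\vartheta_n$ converge to $a$ almost everywhere.

**A.2 Lemma.** *In a frame with limit $a$, let $x_n\to x$. The operators $P_n$, $E_n^*$, $E_n(x_n)^*$, $F_n^\varepsilon$ and $F_n^\varepsilon(x_n)$ converge strongly to their counterparts for $a$ and $x$. Moreover, $\varphi_n(t,x_n)\to\varphi_a(t,x)$ in norm.*

*Proof.* **Step 1: the generators.** Suppose that $z_n\in D(A_n)$, $z_n\rightharpoonup z$, and $A_nz_n$ is bounded. Then $z_n'$ is bounded, so $\vartheta_nz_n'\rightharpoonup az'$. The fluxes are bounded in $H^1$ of their domains. Consequently,
$$
z\in D(A_a),\qquad A_nz_n\rightharpoonup A_az,\qquad\vartheta_nz_n'\to az'\ \text{ locally uniformly}. \tag{A.7}
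$$
In particular, $z_n=(1+A_n)^{-1}y$ converges weakly to $(1+A_a)^{-1}y$. The energy identity $\|z_n\|^2+\|\vartheta_n^{1/2}z_n'\|^2=\langle y,z_n\rangle$ makes this convergence strong. By the Stone–Weierstrass theorem,
$$
\psi(A_n)\to\psi(A_a)\ \text{ strongly for all }\psi\in C_0([0,\infty)). \tag{A.8}
$$
Similarly, $\vartheta_n^{1/2}\partial_xS_n(r)y$ converges weakly, and its squared norm $\langle A_nS_n(2r)y,y\rangle$ converges to that of the limit. Hence $\vartheta_n\partial_xS_n(r)$ converges strongly.

**Step 2: the projections.** We check that $H_n\to H_a$ in the sense of Mosco. For $\alpha\in C_c^\infty(\mathbb R)$, write $u[\alpha]=\int\alpha(t)u(t)\,dt$. If $u_n\in H_n$ and $u_n\rightharpoonup u$, then (A.3) gives, for large $n$,
$$
A_nu_n[\alpha]=u_n[\alpha']+g_n[\alpha-\alpha'] \tag{A.9}
$$
with $g_n$ bounded. Along a subsequence, $g_n\rightharpoonup g\in L^2(\mathbb R;V_\infty)$. By (A.7), the identity passes to the limit. This says that $(\mathrm i\omega+A_a)\hat u=\nu\hat g$, so $u\in H_a$.

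Conversely, let $y$ be a finite sum of real terms $\alpha K_i$ and $\alpha K_i''$, and define $u$ by $\hat u=\mathrm i\omega(\mathrm i\omega+A_a)^{-1}\hat y$. Such $u$ are dense in $H_a$. Indeed, the map $y\mapsto u$ is bounded, and by (A.5) the range of its extension contains every element of $H_a$ with Fourier support in a compact subset of $\mathbb R\setminus\{0\}$. The functions $G_n\partial_ty\in H_n$ converge to $u$, by (A.8) and dominated convergence in $\omega$.

Thus $P_nu\to u$ for $u\in H_a$. For $u\perp H_a$, the first part gives $\|P_nu\|^2=\langle P_nu,u\rangle\to0$.

**Step 3: the flux operators.** We use an elementary fact. Suppose that $T_n$ is uniformly bounded and that $u_n\rightharpoonup u$ always implies $T_nu_n\rightharpoonup Tu$. Then $T_n^*\to T^*$ strongly. To see this, apply the hypothesis to the weakly null sequence $u_n=(T_n^*-T^*)y$.

If $u_n\rightharpoonup u$, then $P_nu_n\rightharpoonup P_au$, and the spatial derivatives are bounded. So $E_n$ satisfies the hypothesis. So does $E_n(x_n)$, by (A.7) and (A.9), because $\langle E_n(x_n)u_n,\alpha\rangle$ is the flux of $(P_nu_n)[\alpha]$ at $x_n$.

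By (A.7) and (A.8), the fact also applies to $z\mapsto(\vartheta_n\partial_xS_n(r)z)(x_n)$. Hence $k_n(r,x_n)\to k_a(r,x)$ in norm. Dominated convergence in $r$ now gives the claims for $F_n^\varepsilon$ and $F_n^\varepsilon(x_n)$. With (A.6), it also gives convergence of $\varphi_n^\varepsilon(t,x_n)$. Lemma A.1 removes the truncation. ∎

## Appendix B: Proof of the separation bound

*Proof of Proposition 3.3.* Call a cell *regular* if it contains neither $s_0$ nor $s_1$. For such a cell, define the isometry $U_i:L^2(0,N)\to L^2(Q)$ by $U_i\alpha=\alpha K_i$. For $\alpha\in C_c^\infty(0,N)$, we have $U_i\alpha=G_j(\alpha'K_i-\vartheta^j\alpha K_i'')$. So the range of $U_i$ lies in $H_0\cap H_1$.

**Step 1: regular cells.** With the diffusivities evaluated on $\Lambda_i$, integration by parts gives
$$
U_i^*MU_i=(\vartheta^0-\vartheta^1)\Big(\frac1{\vartheta^1}U_i^*A_1G_1^*U_i+\frac1{\vartheta^0}U_i^*A_0G_0U_i\Big).
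$$
The two terms are integral operators in time, with kernels on opposite sides of the diagonal. The kernel of $U_i^*A_0G_0U_i$ at lag $t>0$ satisfies
$$\langle K_i,A_0S_0(t)K_i\rangle\ge\underline\vartheta\|K'\|^2-t\,\overline\vartheta^2\|K''\|^2.$$
The ranges of the $U_i$ are orthogonal. Integrating over small lags therefore yields
$$
\|M\|_{\rm HS}^2\ge cN\sum_{i\text{ regular}}\|\vartheta^0-\vartheta^1\|_{L^2(\Lambda_i)}^2. \tag{B.1}
$$
If $|s_0-s_1|\ge2$, each of the three intervals cut out by the jumps contains a regular cell. Regular cells then cover at least a third of each interval. Since $\|\cdot\|_\square\le\|\cdot\|$, (B.1) proves the claim in this case.

**Step 2: nearby jumps.** Let $|s_0-s_1|<2$ and $\Delta=|\vartheta_-^0-\vartheta_-^1|+|\vartheta_+^0-\vartheta_+^1|$. By (B.1) and the triangle inequality,
$$
\sqrt{Nn}\,\Delta\le C\|M\|_{\rm HS},\qquad d\le\sqrt{Nn}\,\Delta+\sqrt N\,|\eta^0|\,|s_0-s_1|. \tag{B.2}
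$$
Take $i=\lfloor s_0\rfloor-2$, so that $\Lambda_i$ lies to the left of both jumps. By (3.3),
$$
U_i^*M^*=U_i^*(J-1)P_0+U_i^*E_1^*(h\mathbf 1_{\Lambda_i})F_0 .
$$
The last term has Hilbert–Schmidt norm at most $C\sqrt N\Delta$. Compose the first term with
$$\alpha\mapsto G_0(\alpha K_i'')=-A_0G_0U_i\alpha/\vartheta_-^0,$$
a map of norm at most $1/\underline\vartheta$. The result is causal convolution with $\phi(t)=\langle(S_1(t)-S_0(t))K_i'',K_i\rangle$. Hence
$$\int_0^N(N-t)\phi(t)^2\,dt\le C\|M\|_{\rm HS}^2.$$
As $\phi$ is bounded, for $\lambda$ in a fixed compact subset of $(0,\infty)$ we obtain
$$
\big|\langle((\lambda+A_1)^{-1}-(\lambda+A_0)^{-1})K_i'',K_i\rangle\big|=\Big|\int_0^\infty e^{-\lambda t}\phi(t)\,dt\Big|\le\frac{C\|M\|_{\rm HS}}{\sqrt N}+Ce^{-cN}. \tag{B.3}
$$

**Step 3: the reflected term.** On the whole line, the Green function of $\lambda-\partial_x\vartheta\partial_x$ at $x,y<s$ is
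$$
\frac{e^{-\mu|x-y|}+\varrho\,e^{-\mu(2s-x-y)}}{2\vartheta_-\mu},\qquad\mu=\sqrt{\lambda/\vartheta_-},\qquad\varrho=\frac{\sqrt{\vartheta_-}-\sqrt{\vartheta_+}}{\sqrt{\vartheta_-}+\sqrt{\vartheta_+}}.
$$
It decays exponentially for $x>s$ as well. The cell $\Lambda_i$ has distance at least $cn$ from the boundary. By the maximum principle, using whole-line resolvents changes the left side of (B.3) by $O(e^{-cn})$.

Let $\Psi(\vartheta_-,\vartheta_+,s)$ be the integral of this Green function against $K_i(x)K_i''(y)$. It is uniformly Lipschitz in $\vartheta_\pm$ for $|s-s_0|\le2$. Its only term depending on $s$ is
$$
\frac{\varrho\mu}{2\vartheta_-}\,\mathcal K(\mu)^2e^{-2\mu(s-i+1/2)},\qquad\mathcal K(\mu)=\int K(x)e^{\mu x}\,dx .
$$
The entire function $\mathcal K$ is not identically zero. Fix $\mu_0>0$ with $\mathcal K(\mu_0)\ne0$, and take $\lambda=\vartheta_-^0\mu_0^2$. Since $0<s_j-i<5$,
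$$
|\Psi(\vartheta_-^1,\vartheta_+^1,s_1)-\Psi(\vartheta_-^0,\vartheta_+^0,s_0)|\ge c|\eta^0|\,|s_0-s_1|-C\Delta .
$$
Together with (B.2) and (B.3), this proves the proposition. ∎

## Appendix C: Remaining proofs for Sections 3.3 and 3.4

*Proof of Proposition 3.6.* We begin on the whole line. At frequency $\omega$, the operator $E_a(x)$ acts as the scalar product with $e_x(\omega)$. Likewise, $F_a^\varepsilon(x)$ acts as the scalar product with the vector $f_x^\varepsilon(\omega)\in H_a(\omega)$ representing
$$
z\mapsto\Big(a\,\partial_x(A_a-\mathrm i\omega)^{-1}\big(e^{-\varepsilon(A_a-\mathrm i\omega)}-e^{-(A_a-\mathrm i\omega)/\varepsilon}\big)z\Big)(x).
$$
Since $A_a$ is injective, $f_x^\varepsilon(\omega)\rightharpoonup f_x(\omega)$ as $\varepsilon\to0$. Lemma A.1, Plancherel's theorem and Fatou's lemma give
$$
\int\|f_x\|^2d\omega\le C,\qquad\int\|f_x-f_x^\varepsilon\|^2d\omega\le C\varepsilon^{1/2}. \tag{C.1}
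$$
As $\|e_x\|\le C$, the integral defining $\Gamma_a$ converges absolutely.

Next we reduce Hilbert–Schmidt products to sums of local terms. Fix $\varepsilon$. By Lemma A.1, there is an integer $m=m(\varepsilon)$ such that each $\varphi_j$ oscillates by at most $C\varepsilon^{1/4}$ on every square $q$ of the grid $m^{-1}\mathbb Z^2$. Squares are intersected with $Q$, and $p_q$ denotes the lower left corner.

In $M_1[h_1]$, replace $\varphi_j(p)$ by $\varphi_j(p_q)$ for $p\in q$. In $M_2[h_2]$, replace $F_j$ by $F_j^\varepsilon$, and call the result $M^\varepsilon$. Proposition 2.1(iii) gives
$$
\langle M_1[h_1],M_2[h_2]\rangle_{\rm HS}=\sum_qt_q+O\big(\varepsilon^{1/4}N\|h_1\|_\square\|h_2\|_\square\big), \tag{C.2}
$$
where
$$
\begin{aligned}
t_q&=\langle E_0^*(h_1\mathbf 1_q),M^\varepsilon\varphi_1(p_q)\rangle+\langle\varphi_0(p_q),M^\varepsilon E_1^*(h_1\mathbf 1_q)\rangle,\\
\langle u,M^\varepsilon y\rangle&=\langle u,E_0^*h_2F_2^\varepsilon y\rangle+\langle E_2^*h_2F_0^\varepsilon u,y\rangle .
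\end{aligned}
$$
Lemma A.2 covers all the flux operators and vectors $\varphi_j$ in these expressions.

**(iii)** We have $\|M^\varepsilon\|\le C_\varepsilon\|h_2\|_\infty$. By Proposition 2.1(i), $\|E_j^*(h_1\mathbf 1_q)\|$ is at most $C$ times the integral of $|h_1|$ over the spatial side of $q$. Hence $\sum_q|t_q|\le C_\varepsilon N\|h_1\|_{L^1}\|h_2\|_\infty$. Let $\delta\to0$ and then $\varepsilon\to0$ in (C.2).

**(i)** Let $x_n\to x$ and $y_n\to y$. Make the same replacements in $M_1(k_n+x_n)$ and $M_2(k_n+y_n)$, with a grid in time only. The error is $O(\varepsilon^{1/4}N)$. In $t_q$, the operators $E_j$ and $F_j^\varepsilon$ are replaced by their traces at the two points.

The sum of the $t_q$ over a time interval $(j,j+1)$ is bounded by $C_\varepsilon$. By Lemma A.2, it converges whenever $j\to\infty$ and $N-j\to\infty$, always to the same limit. That limit is
$$
2\big\langle\mathbf 1_{(0,1)}\bar F_a(x),\ \mathbf 1_{(0,1)}E_a(x)M_a^\varepsilon(y)\big\rangle_{\rm HS}.
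$$
Here $\bar F_a(x)$ is the discretised operator, and $M_a^\varepsilon(y)$ is the self-adjoint multiplier $e_y\otimes f_y^\varepsilon+f_y^\varepsilon\otimes e_y$. By Plancherel's theorem and (C.1), the limit equals
$$
\frac1\pi\int\operatorname{Re}\langle f_x,m_ye_x\rangle\,d\omega+O(\varepsilon^{1/4})=2\Gamma_a(x,y)+O(\varepsilon^{1/4}).
$$
Average over $j$ and let $\varepsilon\to0$. Since $x_n$ and $y_n$ were arbitrary convergent sequences, the convergence is locally uniform and $\Gamma_a$ is continuous.

**(ii)** Take $h_j=\mathbf 1_{I_j}$ and group the $t_q$ into unit squares. Each group is bounded by $C_\varepsilon$ and vanishes unless its square meets $(0,N)\times I_1$.

Choose $L_n\to\infty$ with $L_n=o(\min(\ell,N))$. Discard the squares within distance $L_n$ of the time boundary, of the endpoints of $I_1$ and $I_2$, or of the exceptional interval. There are $o(N\ell)$ of them.

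Any sequence of remaining squares over $I_1$ defines a frame with limit $a$. By Lemma A.2, its group converges to a number $c_\varepsilon(a)$ if the squares lie over $I_2$, and to zero otherwise. Thus
$$\sum_qt_q=N\big(c_\varepsilon(a)|I_1\cap I_2|+o(\ell)\big).$$
The error in (C.2) is $O(\varepsilon^{1/4}N\ell)$. Taking $I_1=I_2$ of length $\ell$ shows that $c_\varepsilon(a)$ is Cauchy as $\varepsilon\to0$, with limit $c(a)$ say. This proves (ii) with $c(a)/2$ in place of $a^3\gamma$.

To identify the constant, take any sequence $L_j\to\infty$, all diffusivities equal to $a$, and $I_1=I_2=(\lfloor n_j/2\rfloor,\lfloor n_j/2\rfloor+L_j)$. If $n_j$ grows fast enough, (i) shows that
$$L_j^{-1}\int_0^{L_j}\!\!\int_0^{L_j}\Gamma_a(x,y)\,dx\,dy\to c(a)/2.$$
So $\gamma$ exists and $c(a)=2a^3\gamma$. ∎

*Proof of Proposition 3.8.* Take $\vartheta\equiv1$, enlarging $[\underline\vartheta,\overline\vartheta]$ if necessary. Put $L=AG$ and
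$$M=E^*F+F^*E=P(L+L^*)P.$$
Proposition 3.6(ii) gives $\|M\|_{\rm HS}^2/(2Nn)\to\gamma$.

Let $\Pi_0=\sum_iU_iU_i^*$, with $U_i$ as in Appendix B, and let $D=L\Pi_0+\Pi_0L^*$. Both $\Pi_0$ and $L\Pi_0$ have range in $H$, because $LU_i\alpha=-G(\alpha K_i'')$. In time, the kernel of $L\Pi_0$ lies on the opposite side of the diagonal from those of $L^*\Pi_0$ and $\Pi_0L^*$. It follows that
$$
\langle M,D\rangle_{\rm HS}=\|D\|_{\rm HS}^2=2\|L\Pi_0\|_{\rm HS}^2=\sum_i\int_0^N\langle A(1-S(2t))K_i,K_i\rangle\,dt=Nn\|K'\|^2+O(n).
$$
Consequently,
$$\gamma=\tfrac12\|K'\|^2+\lim\frac{\|M-D\|_{\rm HS}^2}{2Nn}.$$

Fix $\alpha\in C_c^\infty(0,1)$ with $\|\alpha\|=1$. The functions $u_{j,i}=(1-\Pi_0)L\big(\alpha(\cdot-j)K_i\big)$ lie in $H$ and are the images of an orthonormal system under a contraction. Since $\Pi_0u_{j,i}=0$,
$$
\|M-D\|_{\rm HS}^2\ge\sum_{j,i}\langle u_{j,i},(M-D)u_{j,i}\rangle^2=4\sum_{j,i}\langle u_{j,i},Lu_{j,i}\rangle^2 .
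$$
In any frame, $\Pi_0$ converges strongly. By (A.8), $L$ converges strongly to the multiplier $A_\infty(\mathrm i\omega+A_\infty)^{-1}$, where $A_\infty=-\partial_x^2$ on $\mathbb R$. Far from the boundary of $Q$, the shifted $u_{j,i}$ therefore converge to one function $u$, and
$$
\langle u_{j,i},Lu_{j,i}\rangle\to\frac1{2\pi}\int\big\langle A_\infty^2(\omega^2+A_\infty^2)^{-1}\hat u,\hat u\big\rangle\,d\omega .
$$
This limit is positive unless $u=0$.

If $u=0$, then $(\mathrm i\omega+A_\infty)^{-1}A_\infty K_1=\sum_ib_iK_i$ for some $\omega\ne0$ and some coefficients $b_i$. On the first cell this gives $-K_1''=b_1(\mathrm i\omega K_1-K_1'')$, contradicting the linear independence of $K_1$ and $K_1''$. Hence $\|M-D\|_{\rm HS}^2\ge cNn$ for large $n$. ∎

## References

[1] R. Altmeyer and M. Reiß. Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* 31 (2021), 1–38.

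[2] R. Altmeyer, A. Tiepner and M. Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* 52 (2024), 1307–1333.

[3] A. Amiri and S. Dachian. On smooth change-point location estimation for Poisson processes. arXiv:2009.13968.

[4] S. Dachian and I. Negri. On compound Poisson processes arising in change-point type statistical models as limiting likelihood ratios. arXiv:1007.2758.

[5] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

[6] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18 (1990), 191–219.

[7] G. Pasemann and M. Reiß. Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

[8] M. Reiß, C. Strauch and L. Trottner. Change point estimation for a stochastic heat equation. *Ann. Statist.* 54 (2026), 277–299. Theorem numbers refer to the revised preprint arXiv:2307.10960.

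[9] H. Rubin and K.-S. Song. Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Ann. Statist.* 23 (1995), 732–739.

[10] A. Tiepner and L. Trottner. Multivariate change estimation for a stochastic heat equation from local measurements. arXiv:2409.15059.
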